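\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathsf E}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Solv}{\mathcal S}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}

\begin{document}

\title[The deviation from linearity of concave terms]{On the deviation from
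linearity of concave terms in set-valued inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stability conditions for set-valued inclusions can be verified by convex analysis
when the set-valued term is concave. The basic concave mappings are fans, and those
generated by linear operators describe robust linear constraints. This paper asks
how far a general fan can be from every linear operator, in comparison with the
diameter of its values. If $d$ is the smaller of the two dimensions involved, the
worst ratio is shown to have order $\log d$ for Euclidean norms and order $\sqrt d$
for arbitrary norms. The latter result rests on a martingale criterion for a subspace
to be the range of a concave retraction. By the same criterion, every surjective
operator defined on a UMD space has a right inverse that is a bounded fan.
Conversely, a Banach space $\W$ is UMD whenever $\ell_2(\W)$ has this property.
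\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be a metric space, let $\X$ and $\Y$ be Banach spaces and let
$C\subseteq\Y$ be a closed convex cone. A mapping
$F:P\times\X\rightrightarrows\Y$ defines the parameterized set-valued inclusion
$$
  \hbox{find $x\in\X$ such that } F(p,x)\subseteq C. \leqno(\mathcal{SVI}_p)
$$
In \cite{Uder20}, Uderzo obtained slope conditions for the Lipschitz semicontinuity
and the calmness of its solution mapping. He also showed how to check them when
$F(p,\cdot)$ is concave. A mapping $\Phi$ is called concave if
$$
  \Phi(tx_1+(1-t)x_2)\subseteq t\Phi(x_1)+(1-t)\Phi(x_2),
  \quad\forall x_1,x_2\in\X,\ \forall t\in[0,1].
$$
The leading examples are the fans of Ioffe \cite{Ioff81}. These include the bundles
$$
  H_{\mathcal G}(x)=\{\Lambda x:\ \Lambda\in\mathcal G\}
$$
generated by a convex set $\mathcal G$ of linear operators, for which the inclusion
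is the robust counterpart of an uncertain linear constraint \cite{BenNem98}.

It is noted in \cite[Example 5.2]{Uder20} that some fans are not bundles. The instance
given there, however, differs from a bundle only at the origin. One may therefore
suspect that a fan is always a linear operator up to an error comparable with the
size of its values. If so, each fan would have a nominal linear model, as it does in
robust optimization. This leads to the following question.

\begin{quote}
{\it Let $H$ be a fan such that $\diam H(x)\le\|x\|$ for every $x$. How small can
$\sup_{\|x\|\le1}\dist{\Lambda x}{H(x)}$ be made by choosing the linear operator
$\Lambda$?}
\end{quote}

Denote by $\kappa(\X,\Y)$ the answer in the worst case, and let $d$ be the smaller of
the dimensions of $\X$ and $\Y$. The following results are proved.

\begin{itemize}
\item[(a)] For Euclidean spaces,
$\frac1{20}\ln d-\frac12\le\kappa(\X,\Y)\le\log_2d+4$ (Theorem \ref{thm:euclid}).

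\item[(b)] For arbitrary finite-dimensional normed spaces,
$\kappa(\X,\Y)\le\sqrt d+1$. The order $\sqrt d$ is attained, even with $\Y$
Euclidean (Theorem \ref{thm:norms}).

\item[(c)] If $\W$ has the unconditional martingale difference (UMD) property, then
every closed subspace of $\W$ is the range of a bounded fan that fixes its points.
Moreover, $\W$ is UMD if and only if all closed subspaces of $\ell_2(\W)$ are ranges of
such concave retractions (Theorem \ref{thm:umd}).
\end{itemize}

The examples for (b) come from concave retractions onto badly complemented subspaces.
Result (c) is a concave counterpart of the Lindenstrauss--Tzafriri theorem
\cite{LinTza71}, by which linear projections onto all closed subspaces exist only in
isomorphs of Hilbert spaces.

Earlier work on the linearity of fans concerns exact linear selections, beginning with
\cite{Ioff81}. Protasov \cite{Prot11} determined the pairs of spaces for which every
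continuous subadditive mapping with compact convex values has one. A theorem of
Khovanskii and Novikov \cite{KhoNov03}, stated in projective terms, provides one for
compact-valued fans $H:\R^2\rightrightarrows\R^2$ with $H(-x)=-H(x)$. Such results
decide whether the distance in question vanishes, but they do not measure it. Its size
does not seem to have been studied, either there or in the later literature on
concave inclusions \cite{Uder20b,Uder24,Uder24b}.

The single-valued analogue of the question belongs to the theory of quasi-linear maps
and twisted sums, developed by Enflo, Lindenstrauss and Pisier \cite{EnLiPi75} and by
Kalton and Peck \cite{KalPec79}. The upper estimates in (a) and (b) adapt arguments
from that theory. Its lower estimates do not carry over automatically, because not
every twisted sum is produced by a fan (see Remark \ref{rem:kalton}). The new
contributions are thus the lower estimates, the criterion for concave retractions
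and (c). The passage between separately convex functions and martingales used for
the criterion is due to Burkholder \cite{Burk81} (see also \cite{AumHar86}). A different
appearance of the UMD property in convex analysis can be found in \cite{KaKoVe08}.

Section \ref{Sect:2} fixes the definitions and lists the results taken from the
literature. Section \ref{Sect:3} treats Euclidean spaces. Section \ref{Sect:4} is
devoted to concave retractions. Section \ref{Sect:5} applies them to arbitrary norms
and interprets the estimates in terms of $(\mathcal{SVI}_p)$. Section \ref{Sect:6}
indicates what is left open.

All spaces are real. The symbol $\B$ denotes the closed unit ball of the space at
hand, $\ball{x}{r}=x+r\B$, and $\Lin(\X,\Y)$ is the space of bounded linear
operators. The space $\R^n$ with the Euclidean norm $|\cdot|$ is denoted by
$\ell_2^n$, and $e_1,\dots,e_n$ is its standard basis. The space of square-summable
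sequences in $\W$ is denoted by $\ell_2(\W)$, and $\E$ stands for expectation.

\section{Width and deviation of a fan}\label{Sect:2}

Throughout the paper, closedness of the values and boundedness are included in the
notion of a fan.

\begin{definition}[Fan]
A mapping $H:\X\rightrightarrows\Y$ with nonempty, closed and convex values is called a
{\it fan} if:

(i) $H(tx)=tH(x)$ for every $x\in\X$ and $t>0$;

(ii) $H(x_1+x_2)\subseteq H(x_1)+H(x_2)$ for every $x_1,x_2\in\X$;

(iii) $\|H\|=\sup\{\|y\|:\ y\in H(x),\ x\in\B\}<+\infty$.
\end{definition}

\begin{definition}[Width and deviation]
The {\it width} and the {\it deviation from linearity} of a fan $H$ are
$$
  \wid H=\sup_{x\in\B}\diam H(x),\qquad
  \dev H=\inf_{\Lambda\in\Lin(\X,\Y)}\ \sup_{x\in\B}\dist{\Lambda x}{H(x)}.
$$
The constant under study is
$$
  \kappa(\X,\Y)=\sup\{\dev H:\ H:\X\rightrightarrows\Y\hbox{ is a fan},\ \wid H\le1\}.
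$$
\end{definition}

Width and deviation are positively homogeneous in $H$, and neither changes when a
linear operator is added to $H$. Every bundle has deviation zero.

Martingales will always be defined on a finite probability space $\Omega$, with a
filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ in which $\mathcal F_0$
is trivial and $\mathcal F_N$ contains all subsets. Write $\E_k$ for the conditional
expectation given $\mathcal F_k$, and set
$$
  \Delta_k=\E_k-\E_{k-1},\qquad
  \Delta_A=\sum_{k\in A}\Delta_k\quad\hbox{for }A\subseteq\{1,\dots,N\}.
$$
A Banach space $\W$ is a {\it UMD space} if there is a constant $\beta$ such that
\begin{equation}\label{in:umd}
  \|\Delta_Af\|_{L^2}\le\beta\|f\|_{L^2}
\end{equation}
for all such filtrations, all $A$ and all $f:\Omega\to\W$.

The following known facts will be used.

\begin{itemize}
\item {\bf Fact 1.} A fan is concave and satisfies $H(\nullv)=\{\nullv\}$. By
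subadditivity, it is Lipschitz continuous in the Hausdorff distance with constant
$\|H\|$, and $H(x)\cap(-H(-x))\ne\varnothing$ for every $x$.

\item {\bf Fact 2} (cf. \cite{Ioff81}). The support function
$h(x,v)=\sup_{y\in H(x)}\langle v,y\rangle$ of a fan is {\it bisublinear} on
$\X\times\Y^*$, that is, sublinear in each variable. One has
$$
  \dist{y}{H(x)}=\sup_{v\in\B}\,[\langle v,y\rangle-h(x,v)],
$$
and $\wid H$ is the least $w$ such that
\begin{equation}\label{in:width}
  0\le h(x,v)+h(x,-v)\le w\|x\|\|v\|,\quad\forall x,v.
\end{equation}
Conversely, let $\Y$ be reflexive and let $h$ be bisublinear, with
$h(x,v)\le K\|x\|\|v\|$ for some $K$. Then $h$ is the support function of a fan.
Indeed, each $h(x,\cdot)$ is the support function of a nonempty, weakly compact convex
set, and sums of such sets are closed.

\item {\bf Fact 3} (Kadec--Snobar \cite{KadSno71}). A $k$-dimensional subspace of a
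normed space is the range of a projection of norm at most $\sqrt k$. By applying this to the
annihilator, a subspace of codimension $k$ in a finite-dimensional normed space is
the range of a projection of norm at most $\sqrt k+1$.

\item {\bf Fact 4} (Kashin \cite{Kash77}). For $z\in\R^{2d}$ put
$\|z\|_r=(\frac1{2d}\sum_i|z_i|^r)^{1/r}$. There is $a\in(0,1)$ such that, for every
$d$, some $d$-dimensional subspace $M\subseteq\R^{2d}$ satisfies
$$
  a\|y\|_2\le\|y\|_1\le\|y\|_2,\quad\forall y\in M.
$$

\item {\bf Fact 5} (see \cite[Chapter 4]{HNVW16}). UMD spaces are reflexive. They
include the spaces $\ell_r$ and $L^r$ for $1<r<\infty$. To obtain the UMD property it
suffices to check (\ref{in:umd}) on $\Omega=\{-1,1\}^N$, for all $N$, with the uniform
measure and the coordinate filtration. If $\W$ is UMD, so is $\ell_2(\W)$.
\end{itemize}

A large deviation cannot occur when the values are ellipsoids or boxes, as the next
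proposition shows. For linear selections of mappings generated by increments of a
function, which appear in its proof, see \cite{Prot11}.

\begin{proposition}[Symmetric values]\label{pro:sym}
Let $H$ be a fan between finite-dimensional normed spaces. If every value of $H$ has a
center of symmetry, then $\dev H\le\frac12\wid H$.
\end{proposition}

\begin{proof}
The fan $G(x)=\frac12(H(x)-H(-x))$ satisfies $G(-x)=-G(x)$, and $G(x)$ has a center
$c(x)$. For $v\in\Y^*$, the function $\sigma(x)=\max_{y\in G(x)}\langle v,y\rangle$ is
sublinear and $\langle v,c(x)\rangle=\frac12(\sigma(x)-\sigma(-x))$. Hence
$$
  \langle v,c(x+u)-c(x)\rangle
  =\frac{\sigma(x+u)-\sigma(x)}2+\frac{\sigma(-x)-\sigma(-x-u)}2\le\sigma(u).
$$
Thus $c(x+u)-c(x)\in G(u)$ for all $x,u$. In particular, $c$ is Lipschitz, so it has a
derivative $\Lambda$ at some point, and $\Lambda u\in G(u)$ for every $u$.

Write $\Lambda u=\frac12(y_1+y_2)$, with $y_1\in H(u)$ and $y_2\in-H(-u)$, and take
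$y_0\in H(u)\cap(-H(-u))$. The point $\frac12(y_1+y_0)$ lies in $H(u)$. Its distance from
$\Lambda u$ is $\frac12\|y_2-y_0\|\le\frac12\|u\|\wid H$.
\end{proof}

\section{The deviation in Euclidean spaces}\label{Sect:3}

The lower estimate comes from an explicit fan. Its formula is suggested by the
Kalton--Peck map \cite{KalPec79} and by the classical function $st\ln(s^2+t^2)$, whose
pure second derivatives are bounded while the mixed one is not.

\begin{example}[A logarithmic fan]\label{ex:log}
Let $d\ge2$. For nonzero $x,v\in\R^d$ define
$$
  g(x,v)=\sum_{i=1}^dx_iv_i\ln\left(\frac{x_i^2}{|x|^2}+\frac{v_i^2}{|v|^2}\right),
  \qquad h(x,v)=g(x,v)+5|x||v|.
$$
Terms with $x_iv_i=0$ are read as zero, and $g=h=0$ if $x$ or $v$ vanishes. The
function $g$ is symmetric, and it is odd and positively homogeneous in each variable.

Let us show that $h$ is bisublinear. Fix a unit vector $v$ and consider the smooth
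function
$$
  \psi(x)=\sum_{i:\,v_i\ne0}x_iv_i\ln(x_i^2+v_i^2),
$$
so that $g(x,v)=|x|\psi(x/|x|)$. For orthogonal unit vectors $x$ and $u$, one has
$(x+tu)/|x+tu|=x+tu-\frac12t^2x+O(t^3)$. Therefore
$$
  \left.\frac{{\rm d}^2}{{\rm d}t^2}\,h(x+tu,v)\right|_{t=0}
  =5+\psi(x)-\langle\nabla\psi(x),x\rangle+\langle\nabla^2\psi(x)u,u\rangle.
$$
The Hessian of $\psi$ is diagonal. Direct computation, with $i$ ranging over the
indices for which $v_i\ne0$, gives
\begin{gather*}
  |\psi(x)-\langle\nabla\psi(x),x\rangle|
  =\left|\sum_i\frac{2x_i^3v_i}{x_i^2+v_i^2}\right|\le2\sum_i|x_iv_i|\le2,\\
  |\partial_i^2\psi(x)|
  =\frac{2|x_iv_i|}{x_i^2+v_i^2}\cdot\frac{x_i^2+3v_i^2}{x_i^2+v_i^2}\le3.
\end{gather*}
So the above second derivative is nonnegative. By homogeneity, $h(\cdot,v)$ has a
positive semidefinite Hessian off the origin. It is thus convex on every line missing
the origin and, by continuity, on $\R^d$. The same holds in $v$ by symmetry. By Fact 2,
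$h$ is the support function of a fan $H_d$, and $\wid H_d=10$.

Now let $\Lambda$ be linear. The average of $\langle x,\Lambda x\rangle$ equals
${\rm tr}\,\Lambda/d$ over each of the sets $\{e_1,\dots,e_d\}$ and
$\{-d^{-1/2},d^{-1/2}\}^d$. On the first set $g(x,x)=\ln2$, while on the second
$g(x,x)=\ln(2/d)$. Hence $|\langle x,\Lambda x\rangle-g(x,x)|\ge\frac12\ln d$ for some
unit vector $x$. Taking $v=\pm x$ in the distance formula of Fact 2, one obtains
$$
  \dev H_d\ge\tfrac12\ln d-5.
$$
\end{example}

The upper estimate uses a doubling argument in the manner of \cite{EnLiPi75}.

\begin{lemma}\label{lem:gauss}
Let $h$ be the support function of a fan $H:\ell_2^n\rightrightarrows\ell_2^m$ with
$\wid H\le1$. If $\sum_{i=1}^Nv_ix_i^\top=0$, then
$$
  \sum_{i=1}^Nh(x_i,v_i)\ge-\frac{1+\lceil\log_2N\rceil}2\sum_{i=1}^N|x_i||v_i|.
$$
\end{lemma}

\begin{proof}
Nothing changes if a pair $(x_i,v_i)$ is replaced with $(tx_i,v_i/t)$, $t>0$, or if a
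pair with a null entry is replaced with $(\nullv,\nullv)$. So one can assume
$|x_i|=|v_i|$ and, after adding null pairs, $N=2^r$. Let $\gamma_i$ be independent
standard Gaussian variables. For $I\subseteq\{1,\dots,N\}$ put
$$
  x_I=\sum_{i\in I}\gamma_ix_i,\quad v_I=\sum_{i\in I}\gamma_iv_i,\quad
  s_I=\sum_{i\in I}|x_i|^2,\quad J_I=\E h(x_I,v_I).
$$
If $x$ and $v$ are independent centered Gaussian vectors, then $(x,v)$ and $(x,-v)$
have the same law. Thus (\ref{in:width}) gives
\begin{equation}\label{in:indep}
  0\le\E h(x,v)\le\tfrac12\,\E|x|\,\E|v|.
\end{equation}
For disjoint $I$ and $I'$, subadditivity in both variables and (\ref{in:indep}) yield
\begin{align*}
  J_{I\cup I'}&\le J_I+J_{I'}+\E h(x_I,v_{I'})+\E h(x_{I'},v_I)\\
  &\le J_I+J_{I'}+\sqrt{s_Is_{I'}}\le J_I+J_{I'}+\tfrac12s_{I\cup I'}.
\end{align*}
Since $h(-x,-v)\le|x||v|-h(-x,v)\le|x||v|+h(x,v)$, one also has
$$
  J_{\{i\}}=\tfrac12[h(x_i,v_i)+h(-x_i,-v_i)]\le h(x_i,v_i)+\tfrac12s_{\{i\}}.
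$$
Summing over the $r$ levels of a dyadic partition of $I=\{1,\dots,N\}$ gives
$$
  J_I\le\sum_{i=1}^Nh(x_i,v_i)+\frac{r+1}2\,s_I.
$$
The jointly Gaussian vectors $x_I$ and $v_I$ have cross-covariance
$\sum_iv_ix_i^\top=0$, so they are independent. Then $J_I\ge0$ by (\ref{in:indep}), and
the assertion follows.
\end{proof}

\begin{theorem}[Euclidean norms]\label{thm:euclid}
Let $d=\min\{n,m\}$. Then
$$
  \frac1{20}\ln d-\frac12\le\kappa(\ell_2^n,\ell_2^m)\le\log_2d+4.
$$
\end{theorem}

\begin{proof}
The lower estimate is trivial for $d=1$. For $d\ge2$, compose $\frac1{10}H_d$ with the
coordinate projection $\R^n\to\R^d$ and with the inclusion $\R^d\to\R^m$. The test
vectors of Example \ref{ex:log} give the bound.

For the upper estimate, let $\wid H\le1$. After subtracting a linear operator from $H$,
one can arrange that every $m\times n$ matrix $T$ has a representation
\begin{equation}\label{eq:repr}
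  T=\sum_{j=1}^db_ja_j^\top,\qquad h(a_j,b_j)\le|a_j||b_j|,\qquad
  \sum_{j=1}^d|a_j||b_j|\le\sqrt d\,\|T\|_{\rm F},
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Indeed, if $d=n$, subtract an operator
sending each $e_j$ into $H(e_j)$. Then $\nullv\in H(e_j)$, so $h(e_j,v)\le|v|$, and one
takes $(a_j,b_j)=(e_j,Te_j)$. If $d=m<n$, subtract an operator whose $j$-th row is a
linear minorant of $h(\cdot,e_j)$. Then $h(x,e_j)\ge0$, so $h(x,-e_j)\le|x|$, and one
takes $(a_j,b_j)=(-T^\top e_j,-e_j)$.

Define $\theta(T)$ as the infimum of $\E h(x,v)$ over all finitely valued random pairs
$(x,v)\in\B\times\B$ with $\E vx^\top=T$. This function is convex, and it is finite on a
neighborhood of $0$. If $\Lambda$ is a subgradient at $0$, then
$$
  h(x,v)\ge\theta(vx^\top)\ge\theta(0)+\langle v,\Lambda x\rangle,
  \quad\forall(x,v)\in\B\times\B.
$$
By Fact 2, it follows that $\dev H\le-\theta(0)$.

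To bound $\theta(0)$, take a random pair with $\E vx^\top=0$ and $d$ independent copies
$(x_i,v_i)$ of it. The matrix $T=-\sum_{i=1}^dv_ix_i^\top$ satisfies
$\E\|T\|_{\rm F}^2\le d$. Represent it as in (\ref{eq:repr}) and put
$S=\sum_j|a_j||b_j|$, so that $\E S\le d$. Lemma \ref{lem:gauss} applies to the $2d$
pairs $(x_i,v_i)$ and $(a_j,b_j)$. With $\ell=1+\lceil\log_2(2d)\rceil$, it gives
$$
  \sum_{i=1}^dh(x_i,v_i)+S\ge-\frac\ell2(d+S).
$$
Taking expectations and dividing by $d$, one finds $\E h(x,v)\ge-\ell-1$. Since
$\ell\le\log_2d+3$, the upper estimate follows.
\end{proof}

\section{Concave retractions in Banach spaces}\label{Sect:4}

In this section $M$ is a closed subspace of a Banach space $\W$.

\begin{definition}[Concave retraction]
A fan $R:\W\rightrightarrows M$ is a {\it concave retraction} if $R(y)=\{y\}$ for every
$y\in M$. When one exists, $M$ is called a {\it concave retract} of $\W$.
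\end{definition}

Single-valued concave retractions are exactly the bounded linear projections. In
general, subadditivity gives $R(z+y)\subseteq R(z)+y$ and $R(z)\subseteq R(z+y)-y$, so
that
\begin{equation}\label{eq:equiv}
  R(z+y)=R(z)+y,\quad\forall z\in\W,\ \forall y\in M.
\end{equation}

Let $f:\Omega\to\W$, $\xi:\Omega\to M^*$ and $A\subseteq\{1,\dots,N\}$. Call the triple
$(f,\xi,A)$ {\it admissible} if $\Delta_kf$ takes values in $M$ for $k\in A$, and
$\Delta_k\xi=0$ for $k\notin A$. For such a triple set
\begin{equation}\label{eq:bracket}
  [f,\xi]_A=\sum_{k\in A}\E\langle\Delta_k\xi,\Delta_kf\rangle
  =\E\langle\xi,\Delta_Af\rangle.
\end{equation}
Denote by $\mu(M,\W)$ the supremum of $[f,\xi]_A$ over all filtrations and all
admissible triples in which $f$ and $\xi$ take values in the unit balls.

\begin{theorem}[Existence of concave retractions]\label{thm:retr}
With the above notation, the following assertions hold.

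(i) If $R:\W\rightrightarrows M$ is a concave retraction, then every admissible triple
satisfies
$$
  [f,\xi]_A\le2\|R\|\,\|f\|_{L^2}\|\xi\|_{L^2}.
$$
In particular, $\mu(M,\W)\le2\|R\|$.

(ii) If $M$ is reflexive and $\mu=\mu(M,\W)<+\infty$, then there is a concave retraction
$R$ such that
\begin{equation}\label{in:retr}
  R(z)\subseteq\ball{z}{(8\mu+17)\,\dist{z}{M}},\quad\forall z\in\W.
\end{equation}
In particular, $\|R\|\le8\mu+18$.
\end{theorem}

\begin{proof}
(i) Let $h$ be the support function of $R$, and put $f_k=\E_kf$ and $\xi_k=\E_k\xi$. For
$k\notin A$ one has $\xi_k=\xi_{k-1}$, so Jensen's inequality in the first variable
gives $\E h(f_k,\xi_k)\ge\E h(f_{k-1},\xi_{k-1})$. For $k\in A$, equality
(\ref{eq:equiv}) and Jensen's inequality in the second variable give
\begin{align*}
  \E h(f_k,\xi_k)&=\E h(f_{k-1},\xi_k)+\E\langle\xi_k,\Delta_kf\rangle\\
  &\ge\E h(f_{k-1},\xi_{k-1})+\E\langle\Delta_k\xi,\Delta_kf\rangle.
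\end{align*}
Summation yields $[f,\xi]_A\le\E h(f,\xi)-h(\E f,\E\xi)$. The assertion follows because
$|h(z,v)|\le\|R\|\|z\|\|v\|$.

(ii) The proof first builds a separately convex function and then makes it homogeneous
in each variable.

{\it Step 1: a separately convex function.} Let $D=M+\B$. For $z\in D$ and $v$ in the
unit ball of $M^*$, define
$$
  u_0(z,v)=\inf\{\langle v,y\rangle:\ y\in M,\ \|z-y\|\le1\}.
$$
For $j\ge1$, let $u_j$ be the convex envelope of $u_{j-1}$, taken with respect to $z$ if
$j$ is odd and with respect to $v$ if $j$ is even. Envelopes are formed with finite
convex combinations within the same domain. The sequence $(u_j)$ is nonincreasing.
We claim that $u_N\ge u_0-\mu$ for every $N$.

Let $\alpha>u_N(z,v)$. Unwinding the $N$ envelopes produces a finite martingale
$(z_k,\xi_k)_{k=0}^N$ in the domain of $u_0$, starting at $(z,v)$, and an $M$-valued random
variable $y$, such that
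$$
  \|z_N-y\|\le1\quad\hbox{and}\quad\E\langle\xi_N,y\rangle<\alpha.
$$
With $A=\{k\in\{1,\dots,N\}:\ N-k\hbox{ is odd}\}$, one has $z_k=z_{k-1}$ for $k\in A$
and $\xi_k=\xi_{k-1}$ for $k\notin A$. Put $f=z_N-y$. Then $\Delta_kf=-\Delta_ky$ for
$k\in A$, so $(f,\xi_N,A)$ is admissible. Since $\|z-\E y\|\le1$, one obtains
\begin{align*}
  \alpha>\E\langle\xi_N,y\rangle
  &=\langle v,\E y\rangle+\sum_{k\in A}\E\langle\Delta_k\xi_N,\Delta_ky\rangle\\
  &=\langle v,\E y\rangle-[f,\xi_N]_A\ge u_0(z,v)-\mu.
\end{align*}
This proves the claim.

The function $u=\lim_ju_j$ is therefore finite. It is convex in $z$ as the limit of the
odd terms, and convex in $v$ as the limit of the even terms. The identity
\begin{equation}\label{eq:uequiv}
  u(z+y,v)=u(z,v)+\langle v,y\rangle,\quad\forall y\in M,
\end{equation}
holds for $u_0$ and is preserved by both envelopes, so it holds for $u$. Finally,
$-2\le u_0\le0$ on $\B\times\B$. With $b=\mu+2$, this gives
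\begin{equation}\label{in:ubound}
  -b\le u\le0\quad\hbox{on }\B\times\B.
\end{equation}

{\it Step 2: homogenization.} Put $q(z)=\dist{z}{M}$. This distance is attained, because
$M$ is reflexive. For $z\in\W$, $v\in M^*$, $s>q(z)$ and $t>\|v\|$, define
$$
  U(z,s,v,t)=st\left[u\left(\frac zs,\frac vt\right)+2b\right].
$$
As the perspective of a convex function, $U$ is sublinear in $(z,s)$ for fixed $(v,t)$,
and sublinear in $(v,t)$ for fixed $(z,s)$. Let $y$ be a point of $M$ nearest to $z$.
By (\ref{eq:uequiv}) and (\ref{in:ubound}),
\begin{equation}\label{in:Ubound}
  bst\le U(z,s,v,t)-\langle v,y\rangle\le2bst.
\end{equation}
If $s>2q(z)$, it follows that $U(z,s/2,v,t)\le U(z,s,v,t)$. By convexity, $U$ is then
nondecreasing in $s$ on $(2q(z),+\infty)$. In the same way, it is nondecreasing in $t$ on
$(2\|v\|,+\infty)$.

Now define
$$
  h(z,v)=\inf\{U(z,s,v,t):\ s>2q(z),\ t>2\|v\|\}.
$$
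This function is positively homogeneous in each variable. If $s_i>2q(z_i)$ and
$t_i>2\|v\|$ for $i=1,2$, then sublinearity and monotonicity in $t$ give
\begin{align*}
  h(z_1+z_2,v)&\le U(z_1+z_2,s_1+s_2,v,\min\{t_1,t_2\})\\
  &\le U(z_1,s_1,v,t_1)+U(z_2,s_2,v,t_2).
\end{align*}
Hence $h$ is subadditive in $z$. The same argument, using monotonicity in $s$, shows that
it is subadditive in $v$. From (\ref{in:Ubound}) one gets
$$
  0\le h(z,v)-\langle v,y\rangle\le8b\,q(z)\|v\|.
$$
By Fact 2, $h$ is the support function of a fan $R:\W\rightrightarrows M$ with
$R(z)\subseteq\ball{y}{8b\,q(z)}$. Since $\|z-y\|=q(z)$ and $8b+1=8\mu+17$, inclusion
(\ref{in:retr}) holds. For $z\in M$ it reduces to $R(z)=\{z\}$.
\end{proof}

For a surjective $\Lambda\in\Lin(\W,\X)$, let
$\cov\Lambda=\sup\{\eta>0:\ \Lambda\B\supseteq\eta\B\}$. A {\it concave right inverse} of
$\Lambda$ is a fan $\Gamma:\X\rightrightarrows\W$ such that
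$\Gamma(p)\subseteq\Lambda^{-1}(p)$ for every $p$. The Bartle--Graves theorem
\cite{BarGra52} provides continuous right inverses in all Banach spaces. The existence
of concave ones depends on the geometry of the space.

\begin{theorem}[Concave retractions and the UMD property]\label{thm:umd}
Suppose that $\W$ satisfies (\ref{in:umd}). Then every closed subspace of $\W$ is a
concave retract, and every surjective $\Lambda\in\Lin(\W,\X)$ has a concave right
inverse $\Gamma$ with
$$
  \|\Gamma\|\le\frac{8\beta+17}{\cov\Lambda}.
$$
Moreover, for an arbitrary Banach space $\W$ the following are equivalent:

(i) $\W$ is a UMD space;

(ii) every bounded operator from $\ell_2(\W)$ onto a Banach space has a concave right
inverse;

(iii) every closed subspace of $\ell_2(\W)$ is a concave retract.
\end{theorem}

\begin{proof}
Let $\W$ satisfy (\ref{in:umd}). Each closed subspace $M$ is reflexive, and
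$\mu(M,\W)\le\beta$ by (\ref{eq:bracket}). Theorem \ref{thm:retr}(ii) provides a concave
retraction $R$. For $M=\ker\Lambda$, set
$$
  \Gamma(\Lambda z)=z-R(z).
$$
By (\ref{eq:equiv}), this is well defined. It is positively homogeneous and subadditive,
and its values lie in the fibers of $\Lambda$. The norm estimate follows from
(\ref{in:retr}) and from $\dist{z}{M}\le\|\Lambda z\|/\cov\Lambda$.

Applying this to $\ell_2(\W)$ shows that (i) implies (ii). If $\Gamma$ is a concave right
inverse of the quotient map $Q$ with kernel $M$, then $z\mapsto z-\Gamma(Qz)$ is a concave
retraction onto $M$. So (ii) implies (iii).

Assume (iii). Let $\Omega_N=\{-1,1\}^N$ and $\W_N=L^2(\Omega_N;\W)$. For
$A\subseteq\{1,\dots,N\}$, let $M_{N,A}$ be the range of the projection $\Delta_A$ in
$\W_N$. Identify $\ell_2(\W)$ isometrically with the $\ell_2$-sum of the spaces $\W_N$,
taken over all pairs $(N,A)$. Let $M$ be the $\ell_2$-sum of the subspaces $M_{N,A}$.
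By Theorem \ref{thm:retr}(i), $\mu=\mu(M,\ell_2(\W))$ is finite.

Fix $(N,A)$ and work in the corresponding summand. Take $\phi\in\W_N$ and
$\psi\in L^2(\Omega_N;\W^*)=\W_N^*$, both of norm at most $1$. For $\omega\in\Omega_N$,
let $(\tau_\omega\phi)(\zeta)=\phi(\omega\zeta)$, where the product is coordinatewise.
Define, as functions of $\omega\in\Omega_N$,
$$
  f(\omega)=\tau_\omega\phi,\qquad\xi(\omega)=(\tau_\omega\psi)|_M.
$$
Both take values in the unit balls. Averaging $\phi(\omega\zeta)$ over
$\omega_{k+1},\dots,\omega_N$ gives the same result as averaging it over
$\zeta_{k+1},\dots,\zeta_N$. Consequently,
$$
  (\Delta_kf)(\omega)=\Delta_k(\tau_\omega\phi)=\tau_\omega\Delta_k\phi,
$$
and likewise for $\xi$ and $\psi$. For $k\in A$, the vector $\Delta_k(\tau_\omega\phi)$ lies
in $M_{N,A}$. For $k\notin A$, the functional $\Delta_k(\tau_\omega\psi)$ vanishes on
$M_{N,A}$. Thus $(f,\xi,A)$ is admissible. Since $\tau_\omega$ preserves the duality
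pairing,
$$
  \langle\psi,\Delta_A\phi\rangle=\sum_{k\in A}\langle\Delta_k\psi,\Delta_k\phi\rangle
  =[f,\xi]_A\le\mu.
$$
So $\Delta_A$ has norm at most $\mu$ on $\W_N$, for all $N$ and $A$. By Fact 5, $\W$ is UMD.
\end{proof}

\begin{remark}
Let $\W$ be a UMD space that is not isomorphic to a Hilbert space, such as $\ell_r$ with
$1<r<\infty$ and $r\ne2$. By \cite{LinTza71}, it has an uncomplemented closed subspace $M$.
By a theorem of Lindenstrauss \cite{Lind64}, a reflexive subspace that is the range of a
uniformly continuous retraction is complemented. A concave retraction onto $M$ is
therefore a Lipschitz continuous fan with no uniformly continuous selection.
\end{remark}

A single subspace can also detect the UMD property.

\begin{proposition}[Three-space property]\label{pro:three}
Suppose that $M$ and $\W/M$ are UMD spaces. Then $\W$ is UMD if and only if $M$ is a
concave retract of $\W$.
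\end{proposition}

\begin{proof}
Necessity is contained in Theorem \ref{thm:umd}. Conversely, let $R$ be a concave
retraction, let $Q$ be the quotient map, and let (\ref{in:umd}) hold with constant
$\beta$ in $M$ and in $\W/M$. By duality it also holds in $M^*$.

Suppose first that $g:\Omega\to\W$ satisfies $\Delta_AQg=0$. For every
$\eta:\Omega\to M^*$, the triple $(g,\Delta_A\eta,A)$ is admissible and
$[g,\Delta_A\eta]_A=\E\langle\eta,\Delta_Ag\rangle$. Theorem \ref{thm:retr}(i) then gives
\begin{equation}\label{in:lift}
  \|\Delta_Ag\|_{L^2}\le2\beta\|R\|\,\|g\|_{L^2}.
\end{equation}

Now take any $f:\Omega\to\W$. Choose pointwise liftings $g$ of $\Delta_AQf$ and $g'$ of
$Qf-\Delta_AQf$ having least norm. Then $\|g\|_{L^2}\le\beta\|f\|_{L^2}$ and
$\|g'\|_{L^2}\le(1+\beta)\|f\|_{L^2}$, while $f-g-g'$ takes values in $M$. With
$A'=\{1,\dots,N\}\setminus A$, one has
$$
  \Delta_Af=(g-\E g)-\Delta_{A'}g+\Delta_Ag'+\Delta_A(f-g-g').
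$$
Since $\Delta_{A'}Qg=0$ and $\Delta_AQg'=0$, inequality (\ref{in:lift}) bounds the second
and third terms. The UMD property of $M$ bounds the last one. Hence $\W$ satisfies
(\ref{in:umd}) with a constant depending only on $\beta$ and $\|R\|$.
\end{proof}

\begin{remark}\label{rem:kalton}
Kalton \cite{Kalt92} constructed a space that is not UMD, although it has a subspace $M$
such that $M$ and the quotient are both isomorphic to Hilbert spaces. By Proposition
\ref{pro:three}, this $M$ is not a concave retract. Among twisted sums of Hilbert spaces,
concave retractions exist precisely for the UMD ones.
\end{remark}

\section{Arbitrary norms and consequences for set-valued inclusions}\label{Sect:5}

Theorem \ref{thm:retr} involves only martingale increments lying in $M$. It can therefore
give dimension-free bounds in spaces whose UMD constants grow with the dimension. This is
how the largest possible deviation is reached.

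\begin{theorem}[Arbitrary norms]\label{thm:norms}
The following assertions hold.

(i) If $\X$ and $\Y$ are finite-dimensional and $d=\min\{\dim\X,\dim\Y\}$, then
$\kappa(\X,\Y)\le\sqrt d+1$.

(ii) There is an absolute constant $c>0$ such that, for every $d$, some $d$-dimensional
normed space $\X$ satisfies $\kappa(\X,\ell_2^d)\ge c\sqrt d-\frac12$.
\end{theorem}

\begin{proof}
(i) Let $\wid H\le1$. The excess function
$$
  \varphi(x,y)=\max_{y'\in H(x)}\|y'-y\|
$$
is sublinear on $\X\times\Y$, because $(x,y)\mapsto H(x)-y$ is a fan (cf.
\cite[Lemma 5.3]{Uder20}). Hence
$$
  \|(x,y)\|_H=\max\{\|x\|,\ \varphi(x,y),\ \varphi(-x,-y)\}
$$
is a norm, and $\|(\nullv,y)\|_H=\|y\|$. By Fact 3, there is a projection onto
$\{\nullv\}\times\Y$ of norm at most $\sqrt d+1$. It has the form
$(x,y)\mapsto(\nullv,y-\Lambda x)$ for some linear $\Lambda$. Given $x$, take
$y\in H(x)\cap(-H(-x))$. Then $\|(x,y)\|_H=\|x\|$, so
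$\|y-\Lambda x\|\le(\sqrt d+1)\|x\|$.

(ii) Let $\W=(\R^{2d},\|\cdot\|_1)$, and let $M$ and $a$ be as in Fact 4. The sign $\int$
will denote the average over the $2d$ coordinates.

{\it Step 1: $\mu(M,\W)\le4a^{-3}$.} Following a familiar argument for uniformly convex
spaces \cite{Pisi75}, we use a convex function to control the squared increments.
The function $\Psi(z)=\int\sqrt{1+z^2}$ is convex, and $1\le\Psi\le2$ on $\B$. Let
$z\in\B$, $\rho=\sqrt{1+z^2}$, and $y\in M$ with $\|y\|_2=1$. H\"older's inequality gives
\begin{gather*}
  a\le\int|y|\le\Big(\int|y|^{1/2}\Big)^{2/3}\Big(\int y^2\Big)^{1/3},\\
  \int|y|^{1/2}\le\Big(\int y^2\rho^{-3}\Big)^{1/4}\Big(\int\rho\Big)^{3/4}.
\end{gather*}
The second derivative of $\Psi$ at $z$ in the direction $y$ equals $\int y^2\rho^{-3}$,
so it is at least $a^6/8$.

Let $(f,\xi,A)$ be admissible, with values in the unit balls. The sequence
$\E\Psi(\E_kf)$ is nondecreasing and lies in $[1,2]$. For $k\in A$, Taylor's formula gives
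$$
  \E\Psi(\E_kf)-\E\Psi(\E_{k-1}f)\ge\frac{a^6}{16}\,\E\|\Delta_kf\|_2^2.
$$
By the orthogonality of martingale differences in a Euclidean norm,
$$
  [f,\xi]_A\le\E\|\Delta_Af\|_1
  \le\Big(\sum_{k\in A}\E\|\Delta_kf\|_2^2\Big)^{1/2}\le4a^{-3}.
$$
Theorem \ref{thm:retr}(ii) now provides a concave retraction $R:\W\rightrightarrows M$
with $\|R\|\le K$, where $K=32a^{-3}+18$.

{\it Step 2: linear projections onto $M$ have norm at least $a\sqrt d$.} This is
classical, and the proof is short. The vectors $u_i=\sqrt{2d}\,e_i$ form an orthonormal
basis for $\|\cdot\|_2$, and $\|u_i\|_1^2=1/(2d)$. A projection $\Pi$ of rank $d$ has
squared Hilbert--Schmidt norm at least $d$. If its range is $M$, then
$$
  d\le\sum_{i=1}^{2d}\|\Pi u_i\|_2^2
  \le a^{-2}\|\Pi\|^2\sum_{i=1}^{2d}\|u_i\|_1^2=a^{-2}\|\Pi\|^2.
$$

{\it Step 3: the fan.} Let $\X=\W/M$, with quotient map $Q$, and fix a linear projection
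$\Pi_0$ onto $M$. By (\ref{eq:equiv}), the formula
$$
  H(Qz)=R(z)-\Pi_0z
$$
defines a fan $H:\X\rightrightarrows M$. Choosing $z$ with $\|z\|_1=\|Qz\|$ shows that
$\wid H\le2K$. Suppose that $\Lambda\in\Lin(\X,M)$ satisfies
$\dist{\Lambda x}{H(x)}\le\nu\|x\|$ for all $x$. Then $\Pi=\Pi_0+\Lambda Q$ is a projection
onto $M$, and $\dist{\Pi z}{R(z)}\le\nu\|z\|_1$. Thus $\|\Pi\|\le\nu+K$, and Step 2 gives
$\dev H\ge a\sqrt d-K$.

Finally, give $M$ the Euclidean norm $\|\cdot\|_2$. The deviation does not decrease, and
the width becomes at most $2K/a$. The fan $\frac a{2K}H$ proves the assertion with
$c=a^2/(2K)$.
\end{proof}

It remains to express these estimates in terms of solution mappings. Let $H$ be a fan
between finite-dimensional spaces. Equip the products $\X\times\R$ and $\Y\times\R$
with the maximum norm, and consider $(\mathcal{SVI}_p)$ with $P=\Y$, unknown $(x,t)$, and
$$
  F(p,x,t)=(H(x)-p)\times\{t\},\qquad C=\{(y,t):\ \|y\|\le t\}.
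$$
Its solution set $\Solv_H(p)$ consists of the pairs $(x,t)$ for which the worst residual
$\max_{y\in H(x)}\|y-p\|$ is at most $t$.

This problem satisfies the assumptions of \cite[Theorem 5.7]{Uder20}. Indeed,
$F(p,\cdot)$ is concave, continuous and compact-valued. Since
$(\nullv,1)+\frac12\B\subseteq C$, one also has
$$
  \ball{F(p,x,t+r)}{\tfrac32r}\subseteq\ball{F(p,x,t)+C}{r},\quad\forall r>0.
$$
This is the metric $C$-increase property, with constant $3/2$ in every dimension.

Say that a nonempty compact set $\mathcal G\subseteq\Lin(\X,\Y)$ is a {\it robust linear
model of tolerance} $\epsilon\ge0$ for this problem if, for all $p$, $x$ and $t$,
\begin{align*}
  (x,t)\in\Solv_H(p)\ &\Longrightarrow\ (x,t+\epsilon\|x\|)\in\Solv_{H_{\mathcal G}}(p),\\
  (x,t)\in\Solv_{H_{\mathcal G}}(p)\ &\Longrightarrow\ (x,t+\epsilon\|x\|)\in\Solv_H(p).
\end{align*}

\begin{proposition}[Best robust linear model]
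The infimum $\epsilon_H$ of the tolerances of robust linear models satisfies
$$
  |\epsilon_H-\dev H|\le\wid H.
$$
Hence, for fans of width at most $1$, its worst value has order $\log d$ for Euclidean
norms and order $\sqrt d$ for arbitrary norms, as $d\to\infty$.
\end{proposition}

\begin{proof}
Put $w=\wid H$. If $\nu>\dev H$, some $\Lambda$ satisfies
$H(x)\subseteq\ball{\Lambda x}{(\nu+w)\|x\|}$ for all $x$. By the triangle inequality,
$\mathcal G=\{\Lambda\}$ is a model of tolerance $\nu+w$.

Conversely, let $\mathcal G$ be a model of tolerance $\epsilon$ and fix
$\Lambda\in\mathcal G$. For any $x$ and any $p\in H(x)$, the pair $(x,w\|x\|)$ belongs to
$\Solv_H(p)$. It follows that $\|\Lambda x-p\|\le(w+\epsilon)\|x\|$, so
$\dev H\le w+\epsilon$. The last assertion follows from Theorems \ref{thm:euclid} and
\ref{thm:norms}.
\end{proof}

\section{Conclusions}\label{Sect:6}

Concave set-valued inclusions cannot be reduced to robust linear ones with an error
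bounded by a fixed multiple of the size of the uncertainty. The unavoidable factor has
order $\log d$ in Euclidean spaces and $\sqrt d$ in general normed spaces, while it stays
bounded for centrally symmetric values. In infinite dimensions, fans can replace the
missing linear projections and right inverses in every UMD space, and this property
characterizes UMD spaces after passing to $\ell_2$-sums.

Two points are not settled here. The numerical constants have not been optimized, so the
lower estimates are informative only in high dimension. It is also left open whether
$\ell_2(\W)$ can be replaced with $\W$ in conditions (ii) and (iii) of Theorem
\ref{thm:umd}.

\begin{thebibliography}{99}

\bibitem{AumHar86} {\sc Aumann, R.J.} and {\sc Hart, S.}, \textit{Bi-convexity and
bi-martingales}, Israel J. Math. \textbf{54} (1986), 159--180.

\bibitem{BarGra52} {\sc Bartle, R.G.} and {\sc Graves, L.M.}, \textit{Mappings between
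function spaces}, Trans. Amer. Math. Soc. \textbf{72} (1952), 400--413.

\bibitem{BenNem98} {\sc Ben-Tal, A.} and {\sc Nemirovski, A.}, \textit{Robust convex
optimization}, Math. Oper. Res. \textbf{23} (1998), 769--805.

\bibitem{Burk81} {\sc Burkholder, D.L.}, \textit{A geometrical characterization of Banach
spaces in which martingale difference sequences are unconditional}, Ann. Probab.
\textbf{9} (1981), 997--1011.

\bibitem{EnLiPi75} {\sc Enflo, P.}, {\sc Lindenstrauss, J.} and {\sc Pisier, G.},
\textit{On the ``three space problem''}, Math. Scand. \textbf{36} (1975), 199--210.

\bibitem{HNVW16} {\sc Hyt\"onen, T.}, {\sc van Neerven, J.}, {\sc Veraar, M.} and
{\sc Weis, L.}, \textit{Analysis in Banach spaces. Vol. I}, Springer, Cham, 2016.

\bibitem{Ioff81} {\sc Ioffe, A.D.}, \textit{Nonsmooth analysis: differential calculus of
nondifferentiable mappings}, Trans. Amer. Math. Soc. \textbf{266} (1981), 1--56.

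\bibitem{KadSno71} {\sc Kadec, M.I.} and {\sc Snobar, M.G.}, \textit{Some functionals over
a compact Minkowski space}, Math. Notes \textbf{10} (1971), 694--696.

\bibitem{Kalt92} {\sc Kalton, N.J.}, \textit{Differentials of complex interpolation
processes for K\"othe function spaces}, Trans. Amer. Math. Soc. \textbf{334} (1992),
479--529.

\bibitem{KaKoVe08} {\sc Kalton, N.J.}, {\sc Konyagin, S.V.} and {\sc Vesel\'y, L.},
\textit{Delta-semidefinite and delta-convex quadratic forms in Banach spaces}, Positivity
\textbf{12} (2008), 221--240.

\bibitem{KalPec79} {\sc Kalton, N.J.} and {\sc Peck, N.T.}, \textit{Twisted sums of
sequence spaces and the three space problem}, Trans. Amer. Math. Soc. \textbf{255} (1979),
1--30.

\bibitem{Kash77} {\sc Kashin, B.S.}, \textit{Diameters of some finite-dimensional sets and
classes of smooth functions}, Math. USSR-Izv. \textbf{11} (1977), 317--333.

\bibitem{KhoNov03} {\sc Khovanskii, A.} and {\sc Novikov, D.}, \textit{$L$-convex-concave
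body in $\R P^3$ contains a line}, Geom. Funct. Anal. \textbf{13} (2003), 1082--1119.

\bibitem{Lind64} {\sc Lindenstrauss, J.}, \textit{On nonlinear projections in Banach
spaces}, Michigan Math. J. \textbf{11} (1964), 263--287.

\bibitem{LinTza71} {\sc Lindenstrauss, J.} and {\sc Tzafriri, L.}, \textit{On the
complemented subspaces problem}, Israel J. Math. \textbf{9} (1971), 263--269.

\bibitem{Pisi75} {\sc Pisier, G.}, \textit{Martingales with values in uniformly convex
spaces}, Israel J. Math. \textbf{20} (1975), 326--350.

\bibitem{Prot11} {\sc Protasov, V.Yu.}, \textit{On linear selections of convex set-valued
maps}, Funct. Anal. Appl. \textbf{45} (2011), 46--55.

\bibitem{Uder20} {\sc Uderzo, A.}, \textit{On the quantitative solution stability of
parameterized set-valued inclusions}, arXiv:2003.03153 (2020).

\bibitem{Uder20b} {\sc Uderzo, A.}, \textit{On differential properties of multifunctions
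defined implicitly by set-valued inclusions}, arXiv:2006.12142 (2020).

\bibitem{Uder24} {\sc Uderzo, A.}, \textit{On some global implicit function theorems for
set-valued inclusions with applications to parametric vector optimization},
arXiv:2405.01123 (2024).

\bibitem{Uder24b} {\sc Uderzo, A.}, \textit{Marginal analysis of convex optimization
problems with set-valued inclusion constraints}, arXiv:2412.04155 (2024).

\end{thebibliography}

\end{document}
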